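# Approximate Common Solutions of a Finite Family of LASSO Problems: A Parallel Hybrid Algorithm and an NP-Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several noisy observations of one signal give LASSO problems which, in general, have no common solution. Suppose that some unknown point within distance $R$ of the starting point is moved by at most $\delta$ by each of the $N$ proximal-gradient mappings, with step sizes in the nonexpansive range. We ask how small a joint residual can then be computed. A parallel hybrid algorithm reaches every level above $\sqrt{\delta R}+2\delta$, in a number of iterations independent of $N$ and of the dimension. Let $c_N\sqrt{\delta R}$ be the best worst-case polynomial-time guarantee as $\delta/R\to0$. While $c_1=0$, we prove, assuming $\mathrm P\ne\mathrm{NP}$, that $c_2\ge 2^{-1/4}$ and $c_N=1-e^{-\Theta(N)}$. Under the same assumption, the least joint residual of two LASSO problems cannot be approximated within any constant factor in polynomial time.

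**Keywords:** parallel hybrid method; LASSO; approximate common fixed point; hardness of approximation

**MSC:** 47H10; 65K05; 68Q17; 94A12

## 1. Introduction

Let $t_i=A_is^*+\epsilon_i$, $i=1,\dots,N$, be noisy observations of a signal $s^*\in\mathbb R^d$, and consider the LASSO problems
$$\min_{s\in\mathbb R^d}\ \tfrac12\|A_is-t_i\|^2+\lambda_i\|s\|_1,\qquad i=1,\dots,N. \tag{1}$$
Let $S_\tau$ denote soft thresholding at level $\tau$. For a step size $\gamma_i>0$, the solutions of the $i$th problem are the fixed points of
$$\Theta_is=S_{\gamma_i\lambda_i}\big(s-\gamma_iA_i^T(A_is-t_i)\big).$$
The common solutions are therefore the zeros of the *joint residual*
$$r(s)=\max_{1\le i\le N}\|s-\Theta_is\|.$$

In 2022, Suantai et al. [1] proposed to recover $s^*$ by computing a common solution of (1). Their Algorithm 6 combines the hybrid projection method of Nakajo and Takahashi [2] with the farthest-point rule of Anh and Hieu [3]. They proved strong convergence for $G$-nonexpansive mappings with a common fixed point. Recent work on the farthest-point rule [4] also assumes that such a point exists.

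Noise destroys this hypothesis. Suppose that the first problem has a unique solution, as it almost surely does for Gaussian $A_1$ [5]. If this solution is nonzero, it can solve the second problem only when $t_2$ lies on a certain hyperplane. For independent Gaussian noise, this has probability zero. What survives is an approximate common solution: if $s^*$ has $k$ nonzero entries, then
$$\|s^*-\Theta_is^*\|\le\gamma_i\big(\|A_i^T\epsilon_i\|+\lambda_i\sqrt k\big).$$
This leads to the following question.

> *If $r(p)\le\delta$ for some unknown $p$ with $\|p-s_1\|\le R$, how small a value of $r$ can be reached in polynomial time?*

Several neighbouring problems are tractable. The existence of an exact common solution can be decided by convex quadratic programming [6]. For one nonexpansive mapping, the least residual can be approached by iteration; see Park and Ryu [7]. For metric projections, the setting of the survey by Censor and Zaknoon [8], the function $r$ is convex. Zaslavski [9] obtained upper bounds for many common fixed point methods under bounded errors. We know of no earlier hardness result for (1).

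Call $c>0$ *attainable for $N$* if, for every sufficiently small rational $\kappa>0$, some polynomial-time algorithm returns a point $s$ with $r(s)\le c\sqrt{\delta R}$ on all rational instances of the question with $N$ problems, $\gamma_i\|A_i\|^2\le2$ and $\delta=\kappa R$. Let $c_N$ be the infimum of the attainable constants. Then $c_1=0$. We prove that, if $\mathrm P\neq\mathrm{NP}$,
$$\max\Big\{\Big(1-\frac1N\Big)^{1/4},\ 1-\Big(\frac{35}{37}\Big)^{N-2}\Big\}\ \le\ c_N\ \le\ 1-10^{-5N}\qquad(N\ge2). \tag{2}$$
Thus a second observation raises the best guarantee from order $\delta$ to order $\sqrt{\delta R}$. The lower bounds hold for the choice $\gamma_i=\lambda_i=1/\|A_i\|^2$ made in [1]. A modification of Algorithm 6 of [1] attains every $c>1$, which is optimal when $N$ is unrestricted.

The proofs borrow several ideas. The search direction is that of He [10] and of Solodov and Tseng [11]. Two-prover games were written as nonconvex quadratic programs by Feige and Lovász [12] and by Bellare and Rogaway [13], whereas each problem constructed here must be convex. Our encoding of labels is the biased long code, as used by Dinur and Safra [14]. Turning a finite example into a hardness result is in the spirit of Raghavendra [15], although we do not need the Unique Games Conjecture.

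## 2. Main Results

Norms without a subscript are Euclidean or operator norms. Minima, maxima and inequalities of vectors are taken entrywise, and $\mathbf 1$ is the all-ones vector. Put
$$B_i=\gamma_iA_i^TA_i,\qquad v_i(s)=\gamma_iA_i^T(A_is-t_i),\qquad\tau_i=\gamma_i\lambda_i .$$
We use the following conditions, in which $s_1$ and $\delta,R>0$ are given and $p$ is not.

**(C1)** $\lambda_i,\gamma_i>0$ and $\|B_i\|\le2$ for all $i$.

**(C2)** There is a point $p$ with $\|p-s_1\|\le R$ and $r(p)\le\delta$.

---

**Algorithm 1:** Choose $\varepsilon,\alpha>0$, and put $Q_0=\mathbb R^d$ and $n=1$.

(STEP 1) If $r(s_n)\le\varepsilon$, stop. Otherwise choose $i$ with $\|s_n-\Theta_is_n\|=r(s_n)$.

(STEP 2) Set $\bar t_n=s_n-\alpha(I+B_i)(s_n-\Theta_is_n)$.

(STEP 3) Form
$$C_n=\{z:\|\bar t_n-z\|\le\|s_n-z\|\},\qquad Q_n=\{z\in Q_{n-1}:\langle s_1-s_n,s_n-z\rangle\ge0\}.$$

(STEP 4) Put $s_{n+1}=P_{C_n\cap Q_n}(s_1)$, increase $n$ by one and return to STEP 1.

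---

The essential change from [1] is the factor $I+B_i$.

**Theorem 1.** *Assume (C1) and (C2). Let $\varepsilon>\varepsilon_0:=\sqrt{\delta R}+2\delta$ and $0<\alpha\le\frac29(1-\varepsilon_0/\varepsilon)$. Then Algorithm 1 is well defined and stops after at most $4R^2/(\alpha\varepsilon)^2$ updates.*

**Proof.** *Claim 1: If $\|s-p\|\le R$ and $g=s-\Theta_is$, then*
$$\langle(I+B_i)g,s-p\rangle\ge\|g\|^2-2\delta\|g\|-\delta R. \tag{3}$$
Put $u=s-p$, $e=p-\Theta_ip$ and $k=g-e$. Soft thresholding is firmly nonexpansive, so $\langle u-k,k-B_iu\rangle\ge0$. Equivalently, $\langle(I+B_i)k,u\rangle\ge\|k\|^2+\langle B_iu,u\rangle$. Hence
$$\langle(I+B_i)g,u\rangle\ge\|g-e\|^2+\langle B_iu,u+e\rangle+\langle e,u\rangle .$$
Since $\langle B_iu,u+e\rangle\ge-\frac14\langle B_ie,e\rangle\ge-\frac12\|e\|^2$, (3) follows.

*Claim 2: $p\in C_n\cap Q_n$ whenever STEP 3 is reached.* We have $p\in Q_1$. If $p\in Q_n$, then
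$$\|s_n-s_1\|^2+\|s_n-p\|^2\le R^2. \tag{4}$$
Suppose that $g=s_n-\Theta_is_n$ has norm $r(s_n)>\varepsilon$. By (3) and $\|I+B_i\|\le3$,
$$\langle(I+B_i)g,s_n-p\rangle\ge\|g\|(\|g\|-\varepsilon_0)\ge\tfrac92\alpha\|g\|^2\ge\tfrac\alpha2\|(I+B_i)g\|^2 .$$
This says that $p\in C_n$. So $s_{n+1}$ exists, and the characterization of the projection gives $p\in Q_{n+1}$.

*Claim 3: The bound on the number of updates holds.* From $s_{n+1}\in C_n$ we get $\|s_{n+1}-s_n\|\ge\frac12\|\bar t_n-s_n\|\ge\alpha\varepsilon/2$. From $s_{n+1}\in Q_n$ we get
$$\|s_{n+1}-s_1\|^2\ge\|s_n-s_1\|^2+\|s_{n+1}-s_n\|^2 .$$
Sum these inequalities and use (4). □

**Remark 1.** For $N=1$, a residual of order $\delta$ is easily reached. Let $\kappa=\delta/R$, and let $x$ be the fixed point of the contraction $s\mapsto(\kappa s_1+\Theta_1s)/(1+\kappa)$. Then $g:=x-\Theta_1x=\kappa(s_1-x)$. Put $e=p-\Theta_1p$ and $e'=\kappa(s_1-p)$. Monotonicity of $I-\Theta_1$ gives $\langle g-e,g-e'\rangle\le0$, so $\|g\|\le\sqrt2\,\delta$ and $\|x-s_1\|\le\sqrt2\,R$. Iterating the contraction from $s_1$ gives $r\le2\delta$ after a number of steps depending only on $\kappa$. Hence $c_1=0$.

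For each fixed $N$, the leading constant in Theorem 1 can be lowered slightly.

**Theorem 2.** *There is a polynomial-time algorithm which, given rational data satisfying (C1) and (C2) with $N\ge2$, returns a point $s$ with*
$$r(s)\le(1-10^{-5N})\sqrt{\delta R}+6\sqrt N\,\delta .$$

**Proof.** Put $\kappa=\delta/R$ and $\varrho=(1+10^{-5N})\sqrt{\delta R}$. For $\|\nu\|_\infty\le\tau_i$, let
$$\Gamma_i(\xi,\nu)=\tau_i\|\xi\|_1-\langle\nu,\xi\rangle,$$
which is a sum of nonnegative terms, one for each coordinate.

*Claim 1: In polynomial time one can find $\xi,\nu_1,\dots,\nu_N$ such that, for all $i$,*
$$\|\nu_i\|_\infty\le\tau_i,\qquad\Gamma_i(\xi,\nu_i)\le\varrho^2,\qquad\|\nu_i+v_i(\xi)\|\le6\sqrt N\,\delta. \tag{5}$$
On the box $\|x-s_1\|_\infty\le R$, $\|\nu_i\|_\infty\le\tau_i$, put $e_i=\nu_i+v_i(x)$, $\xi_i=x-e_i$ and
$$\Psi_i=\Gamma_i(\xi_i,\nu_i)+\frac\kappa2\|x-s_1\|^2+\frac1{2\kappa}\|e_i\|^2 .$$
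In the affine coordinates $(x,e_i)$, this is $\tau_i\|x-e_i\|_1$ plus an affine function plus the quadratic form
$$\frac1{2\kappa}\|e_i-\kappa x\|^2+\Big\langle B_i\big(x-\tfrac{e_i}2\big),x-\tfrac{e_i}2\Big\rangle+\Big\langle\big(I-\tfrac{B_i}4\big)e_i,e_i\Big\rangle .$$
Hence $\Psi_i$ is convex.

At $x=p$ and $\nu_i=p-v_i(p)-\Theta_ip$, we have $\xi_i=\Theta_ip$ and $\Gamma_i(\xi_i,\nu_i)=0$, so $\Psi_i\le\delta R$. The ellipsoid method [16] minimizes $\max_i\Psi_i$ over the box in time polynomial in the input size and in the number of digits of accuracy. It therefore finds a rational point with $\max_i\Psi_i\le\varrho^2$. At this point $\Gamma_i(\xi_i,\nu_i)\le\varrho^2$ and $\|e_i\|\le2\delta$.

Define the $j$th entry of $\xi$ to be the point nearest to $0$ in the interval spanned by the $j$th entries of $\xi_1,\dots,\xi_N$. It lies between $0$ and each of these entries, so $\Gamma_i(\xi,\nu_i)\le\Gamma_i(\xi_i,\nu_i)$. Also $\|\xi-x\|^2\le\sum_i\|e_i\|^2\le4N\delta^2$. With $\|B_i\|\le2$, this proves (5).

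After changing the signs of some coordinates, we may assume that $\xi\ge0$. Put
$$\eta_i=\tau_i\mathbf 1-\nu_i\ge0,\qquad g_i=\min(\xi,\eta_i),\qquad D_i=1-\|g_i\|^2/\varrho^2 .$$
Then $\|g_i\|^2\le\langle\xi,\eta_i\rangle=\Gamma_i(\xi,\nu_i)\le\varrho^2$, so $D_i\in[0,1]$. The output will be $s=\xi-h$, where $0\le h\le\xi$. By (5),
$$\|s-\Theta_is\|\le\|\psi_i\|+6\sqrt N\,\delta,\qquad\psi_i:=s-S_{\tau_i}(s+\nu_i+B_ih). \tag{6}$$

*Claim 2: We have*
$$\|\psi_i\|\le\varrho(1-D_i/2)+2\|h\|. \tag{7}$$
*If $h\ge\theta g_i$ with $\theta\in[0,1]$, then also*
$$\|\psi_i\|^2\le\varrho^2(1-\theta+3D_i)+8\|h\|^2. \tag{8}$$
Fix $i$ and a coordinate, and drop both indices. Let $\beta$ be the corresponding entry of $B_ih$. The number $\psi$ is the projection of $\xi-h\ge0$ onto $[-\tau-\nu-\beta,\ \eta-\beta]$. The left endpoint is at most $|\beta|$, and the right endpoint lies in $[-|\beta|,\eta+|\beta|]$. Therefore
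$$|\psi|\le\min\{\max(\xi-h,|\beta|),\ \eta+|\beta|\}\le g+|\beta|,$$
which gives (7). For (8), we show that
$$\psi^2\le(1-\theta)g^2+3(\xi\eta-g^2)+2\beta^2 .$$
If $\xi\le2\eta$, then $\psi^2\le(\xi-\theta g)^2+\beta^2\le\xi^2-\theta g^2+\beta^2$, and $\xi^2-g^2\le3(\xi\eta-g^2)$. If $\xi>2\eta$, then $\psi^2\le2\eta^2+2\beta^2$, and $\xi\eta-g^2\ge\eta^2$. Summing over the coordinates gives (8).

*Claim 3: One can choose $h$ so that $\|\psi_i\|\le\varrho(1-2\cdot10^{-5N})$ for all $i$.* Order the indices so that $D_1\le\dots\le D_N$, and put $U_k=37^{k-N}/(18N)$ for $0\le k\le N$. Let $k\ge0$ be the least index for which $k=N$ or $D_{k+1}>6U_k$. For $i\le k$, put $\theta_i=3D_i+9U_k^2$. Since $D_i\le6U_{i-1}$ for these $i$,
$$\sum_{i\le k}\theta_i\le\tfrac{18}{36}U_k+9NU_k^2\le U_k\le1 .$$
Take $h=\max_{i\le k}\theta_ig_i$, or $h=0$ if $k=0$. Then $0\le h\le\xi$ and $\|h\|\le\varrho U_k$.

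For $i\le k$, (8) gives $\|\psi_i\|^2\le\varrho^2(1-U_k^2)$. For $i>k$, (7) gives $\|\psi_i\|\le\varrho(1-U_k)$. In both cases $\|\psi_i\|\le\varrho(1-U_0^2/2)$, and for $N\ge2$,
$$U_0^2/2=(648N^2\cdot1369^N)^{-1}\ge2\cdot10^{-5N}.$$
The construction of $h$ uses only rational operations, because $\varrho^2$ is rational. The theorem now follows from (6). □

We turn to lower bounds. They come from finite configurations which resemble the data $(\xi,\eta_i,B_i)$ of the last proof.

**Definition 1.** A *template with $N$ members* consists of nonnegative rational vectors $a,\eta_1,\dots,\eta_N\in\mathbb R^m$ and rational orthogonal projections $M_1,\dots,M_N$ on $\mathbb R^m$. We require that $\langle a,\eta_i\rangle\le1$ for all $i$, and that each standard basis vector is fixed by some $M_i$. The *value* of the template is
$$V=\inf_{x\in\mathbb R^m}\max_i\rho_i(x),\qquad\rho_i(x)=\big\|\min\big(x,\ \eta_i+M_i(x-a)\big)\big\| .$$

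Taking $x=a$ shows that $V\le1$. If $M_i$ fixes the $l$th basis vector, then the $l$th entry of the minimum is $x_l-a_l+\min(a_l,(\eta_i)_l)$. Hence, for a constant $C_0$ depending only on the template,
$$\|x-a\|\le C_0\big(1+\max_i\rho_i(x)\big). \tag{9}$$

Call an instance *normalized* if $s_1=0$, $\|A_i\|=\gamma_i=\lambda_i=1$ for all $i$, and each $A_i$ has fewer rows than columns.

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $V$ be the value of a template with $N$ members, and let $0<c<V$. Then for every sufficiently small rational $\kappa>0$, no polynomial-time algorithm distinguishes the following cases, for normalized rational instances with $N$ problems and $\delta=\kappa R$:*

*(a) condition (C2) holds;*

*(b) $r(s)>c\sqrt{\delta R}$ for every $s\in\mathbb R^d$.*

We need two lemmas. A *Label Cover instance* is a $D$-regular bipartite multigraph on $n$ vertices, with a map $\pi_e:\{1,\dots,L\}\to\{1,\dots,L\}$ for each edge $e=(u,u')$, oriented from left to right. A labeling $(l_u)$ satisfies $e$ if $\pi_e(l_u)=l_{u'}$.

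**Lemma 1** ([17,18]; see [19], Section 2)**.** *For every $\epsilon>0$ there is an $L$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\epsilon$ of them.*

The cited construction is biregular, with degrees $d_1$ and $d_2$, say. To make it regular, replace each left vertex by $d_1$ copies, each right vertex by $d_2$ copies, and each edge by all edges between the copies. This preserves the best satisfiable fraction. By repeating edges, we may also assume that $D$ is a perfect square.

**Lemma 2.** *Let $W_i$ be rational matrices with $\mu I\preceq W_i^TW_i\preceq I$, let $\ell_i$ be rational vectors, and let $\mu,H>0$ be rational. Put*
$$\tilde r(s)=\max_i\|\min(s,\ W_i^TW_is+\ell_i)\| .$$
*In polynomial time one can compute a rational $\tau>0$ and a normalized family of $N$ problems, in variables $(s,s')$, such that*
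$$\tau\,r(s/\tau,s')\ge\min\{\tilde r(s),H\}\quad\text{for all }s,s',\qquad\tau\,r(s/\tau,0)=\tilde r(s)\quad\text{if }\|s\|\le H .$$

**Proof.** Put $\bar\ell=\max_i\|\ell_i\|_1$, $\Lambda=(H+\bar\ell)/\mu\ge H$, $\tau=\Lambda+\bar\ell$ and $B_i=W_i^TW_i$. The LASSO problem with matrix $W_i$, data $W_iB_i^{-1}(\tau\mathbf 1-\ell_i)$, penalty $\tau$ and step size $1$ has the mapping
$$T_is=S_\tau(s-B_is-\ell_i+\tau\mathbf 1).$$
If $\|s\|\le\Lambda$, then all entries of $s-B_is-\ell_i$ are at least $-\tau$. Hence $T_is=\max(s-B_is-\ell_i,0)$ and $s-T_is=\min(s,B_is+\ell_i)$. If $\|s\|>\Lambda$, then $\|s-T_is\|\ge\mu\|s\|-\bar\ell>H$, because $T_i$ is $(1-\mu)$-Lipschitz and $\|T_i0\|\le\bar\ell$.

Divide the data and the variables by $\tau$, which makes the penalty $1$. Then append to each matrix a diagonal block $(1)$ with datum $0$, and sufficiently many zero columns. The new variables $s'$ decouple from $s$, and their residuals vanish at $s'=0$. □

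**Proof of Theorem 3.** Fix a large integer $b$, and put $\zeta=b^{-2}$ and $q=b^4=\zeta^{-2}$. Take $L$ from Lemma 1 with $\epsilon=\zeta^4$, and let $\omega>0$ be a small rational number.

Below, $C_0$ denotes constants depending only on the template, and $C$ denotes constants which may also depend on $b$ and $L$. They may change from line to line, but never depend on $\omega$ or on the Label Cover instance. We first choose $b$ large and then $\omega$ small.

Given a Label Cover instance, introduce $y=(y_u)\in(\mathbb R^L)^n$, and let $\Sigma$ be the set where every $y_u$ is a probability vector. Write $(\pi_ey_u)_{l'}=\sum_{l:\pi_e(l)=l'}y_{u,l}$ and
$$\Phi(y)=\sum_u(\langle\mathbf 1,y_u\rangle-1)^2+\frac1D\sum_{e=(u,u')}\|\pi_ey_u-y_{u'}\|^2 .$$
Linear programming decides whether $\Phi$ has a zero in $\Sigma$. If it has none, the instance is not satisfiable. So we may assume that we have a rational zero $y^\circ\in\Sigma$. The quadratic part of $\Phi$ is at most $3L\|y\|^2$. Hence
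$$\Phi(y)=16L^2\|K(y-y^\circ)\|^2$$
for a rational matrix $K$ with $\|K\|\le\frac12$.

Let $\mathcal E$ be the Euclidean space with coordinates $(u,j)$, where $u$ is a vertex and $j\in\{1,\dots,q\}^L$. Define $w\in\mathcal E$ and a linear map $Z$ into $\mathcal E$ by
$$w=q^{-L/2}\mathbf 1,\qquad(Zy)_{u,j}=q^{1-L/2}\sum_{l:\,j_l=1}y_{u,l}.$$
Counting gives $\|w\|^2=n$ and $Z^Tw=\mathbf 1$, and shows that $Z^TZ$ is block diagonal with blocks $(q-1)I+\mathbf 1\mathbf 1^T$. Thus $\|Z\|\le C$, and for $y\in\Sigma$,
$$Z^TZy=(q-1)y+\mathbf 1,\qquad\|Zy-w\|^2=(q-1)\|y\|^2. \tag{10}$$

Let $P=ww^T/n$. On $\mathbb R^m\otimes\mathcal E$, consider the orthogonal projections
$$\widehat M_i=M_i\otimes P+I\otimes(I-P).$$
For $s=(y,x)$ with $x\in\mathbb R^m\otimes\mathcal E$, define the convex quadratic functions
$$\begin{aligned}f_i(s)={}&\tfrac12\|K(y-y^\circ)\|^2+\tfrac{(1-\zeta)^2}2\|\widehat M_i(x-\omega a\otimes Zy)\|^2\\&+\tfrac\zeta2\|x-\omega(a+\zeta\eta_i)\otimes Zy\|^2+\omega\langle\eta_i\otimes w,x\rangle+\tfrac{\omega^4}2\|s\|^2 .\end{aligned}$$
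Stacking the four squares gives $\nabla f_i(s)=W_i^TW_is+\ell_i$, with rational $W_i$ and $\ell_i$ of polynomial size. At $\omega=0$ we have $\|W_i\|^2\le\max\{\frac14,1-\zeta+\zeta^2\}<1$, and the terms containing $\omega$ change $W_i$ by at most $C\omega$ in norm. So $\omega^4I\preceq W_i^TW_i\preceq I$ for small $\omega$. Put
$$\tilde r(s)=\max_i\|\min(s,\nabla f_i(s))\| .$$

*Claim 1: If all edges can be satisfied, there is a point $p$ with*
$$\|p\|\le(1+\zeta)\sqrt n,\qquad\tilde r(p)\le(1+C_0\zeta)\,\omega^2\sqrt n .$$
Let $y$ be the indicator vector of a satisfying labeling, so that $\Phi(y)=0$. Put $z=Zy$ and $p=(y,\omega a\otimes z)$. Then $\|p\|^2=n(1+\omega^2q\|a\|^2)$.

Omit the last term of $f_i$ for the moment. The gradient in $x$ at $p$ is
$$\omega\,\eta_i\otimes(w-z/q).$$
Each entry of $z$ is either $0$ or $q$ times the entry of $w$. So this gradient is nonnegative and vanishes on the support of $a\otimes z$, and the $x$-part of the residual is zero. By (10), the gradient in $y$ is
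$$\omega^2\langle a+\zeta\eta_i,\eta_i\rangle\,\frac{(q-1)y+\mathbf 1}{q}.$$
Its minimum with $y$ is $\omega^2\langle a+\zeta\eta_i,\eta_i\rangle y$, which has norm at most $(1+C_0\zeta)\omega^2\sqrt n$. Restoring the last term changes the residual by at most $\omega^4\|p\|$.

*Claim 2: Let $s=(y,x)$ satisfy $\tilde r(s)\le\omega\sqrt n$, and put $z=Zy$. Then*
$$\tilde r(s)\ge\omega\big[(V-C_0\zeta)\sqrt n-C_0\|z-w\|\big],\qquad\|x\|\le C\omega(\sqrt n+\|y\|). \tag{11}$$
Write $x/\omega=\bar x\otimes w+\tilde x$ with $\bar x\in\mathbb R^m$ and $\tilde x\in\mathbb R^m\otimes w^\perp$. Put $X=x/\omega-a\otimes w$. Then $\widehat M_iX=M_i(\bar x-a)\otimes w+\tilde x$. Since $w$ has positive entries,
$$\min\big(x/\omega,\ \widehat M_iX+\eta_i\otimes w\big)=\tilde x+\min\big(\bar x,\ \eta_i+M_i(\bar x-a)\big)\otimes w .$$
Let $T$ be the largest norm of these $N$ vectors. The two summands are orthogonal, so
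$$T^2=\|\tilde x\|^2+n\max_i\rho_i(\bar x)^2 .$$
Therefore $T\ge V\sqrt n$, and (9) gives $\|X\|\le C_0(T+\sqrt n)$.

Differentiating $f_i$, we obtain
$$\begin{aligned}\omega^{-1}\nabla_xf_i(s)-\widehat M_iX-\eta_i\otimes w={}&\big[(\zeta^2-2\zeta)\widehat M_i+(\zeta+\omega^4)I\big]X+\omega^4a\otimes w\\&-\big[(1-\zeta)^2\widehat M_i+\zeta I\big]\big(a\otimes(z-w)\big)-\zeta^2\eta_i\otimes z .\end{aligned}$$
For $\omega^4\le\zeta$, the norm of the right-hand side is at most $C_0\zeta(T+\sqrt n)+C_0\|z-w\|$. The entrywise minimum is $1$-Lipschitz in each argument, so
$$\tilde r(s)/\omega\ge(1-C_0\zeta)T-C_0\zeta\sqrt n-C_0\|z-w\| .$$
We may assume that $C_0\zeta\le\frac12$. The first part of (11) follows from $T\ge V\sqrt n$. The same inequality gives $T\le C(\sqrt n+\|y\|)$, and hence the second part.

*Claim 3: For $s$ as in Claim 2, there is $\hat y\in\Sigma$ with $\|y-\hat y\|\le C\sqrt{\omega n}$ and $\Phi(\hat y)\le C\omega n$.*

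Put $v=K^TK(y-y^\circ)$, $h=\min(y,v)$ and $\sigma=\sqrt n+\|y-y^\circ\|$. Note that $\|y\|\le\sigma$. By (11),
$$\|\nabla_yf_i(s)-v\|\le C\omega(\|x\|+\omega\|y\|)\le C\omega^2\sigma .$$
Hence $\|h\|\le C\omega\sigma$. The vectors $y-h$ and $v-h$ are nonnegative and orthogonal, and $y^\circ\ge0$. Thus $\langle v-h,y-h-y^\circ\rangle\le0$, which yields
$$\|K(y-y^\circ)\|^2\le\langle h,y-y^\circ\rangle+\langle v,h\rangle\le2\|h\|\sigma .$$
So $\Phi(y)\le C\omega\sigma^2$.

Since $y\ge h$, the negative part of $y$ has norm at most $\|h\|$. Remove this part and rescale each block to have sum one, replacing a zero block by any probability vector. This gives $\hat y\in\Sigma$ with
$$\|y-\hat y\|\le C\big(\|h\|+\sqrt{\Phi(y)}\big)\le C\sqrt\omega\,\sigma .$$
The diameter of $\Sigma$ is at most $\sqrt{2n}$, so $\sigma\le3\sqrt n+C\sqrt\omega\,\sigma$. For small $\omega$ we get $\sigma\le6\sqrt n$. The claim follows, since $\sqrt\Phi$ is $2L$-Lipschitz.

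*Claim 4: If no labeling satisfies more than a fraction $\zeta^4$ of the edges, then*
$$\tilde r(s)\ge(V-C_0\zeta)\,\omega\sqrt n\qquad\text{for all }s .$$
As $V\le1$, we may assume that $\tilde r(s)\le\omega\sqrt n$. Take $\hat y$ from Claim 3, and label the vertices independently according to the distributions $\hat y_u$. There are $nD/2$ edges, and $e=(u,u')$ is satisfied with probability $\langle\pi_e\hat y_u,\hat y_{u'}\rangle$. The sum of these probabilities is therefore at most $\zeta^4nD/2$.

Since $\hat y\ge0$, we have $\|\pi_e\hat y_u\|\ge\|\hat y_u\|$. Expanding the squares in $\Phi$ gives
$$\Phi(\hat y)\ge\|\hat y\|^2-\zeta^4n .$$
By (10) and Claim 3, $\|Zy-w\|\le(\zeta+C\sqrt\omega)\sqrt n\le2\zeta\sqrt n$. Now apply (11).

*Claim 5: The two cases of Lemma 1 lead to (a) and (b).* Let $C_1\ge1$ be a valid value of $C_0$ in Claims 1 and 4. Given a small rational $\kappa$, choose rational numbers $\omega$ and $R'$ with
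$$(1-\zeta)\sqrt\kappa\le\omega\le\sqrt\kappa,\qquad(1+C_1\zeta)\sqrt n\le R'\le(1+2C_1\zeta)\sqrt n .$$
Apply Lemma 2 with $\mu=\omega^4$ and $H=2n$, and set $R=R'/\tau$ and $\delta=\kappa R$.

In the first case, Claim 1 shows that $(p/\tau,0)$ satisfies (C2). In the second case, Claim 4 shows that, at every point,
$$r\ge\frac{(V-C_1\zeta)\,\omega\sqrt n}{\tau}\ge\frac{(V-C_1\zeta)(1-\zeta)}{1+2C_1\zeta}\sqrt{\delta R}.$$
The last fraction exceeds $c$ when $b$ is large. The numbers $b$, $L$, $\omega$ and $\kappa$ do not depend on the instance, so the reduction takes polynomial time. □

## 3. Examples and Consequences

We now give two templates. Here $e_1,e_2,\dots$ are the standard basis vectors.

**Example 1.** Let $m=N\ge2$, and let $\theta>0$ be rational with $\theta^4\le1-1/N$. Put
$$a=\theta^{-1}\mathbf 1,\qquad\eta_i=\theta e_i,\qquad M_i=I-e_ie_i^T .$$
Then
$$\sum_{i=1}^N\rho_i(x)^2=\sum_{l=1}^N\Big[\min(x_l,\theta)^2+(N-1)(x_l-\theta^{-1})^2\Big].$$
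If $x_l\ge\theta$, the $l$th bracket is at least $\theta^2$. Otherwise it equals $x_l^2+(N-1)(x_l-\theta^{-1})^2$, which is at least $(1-1/N)\theta^{-2}\ge\theta^2$. Hence $V\ge\theta$.

The next example is a chain, in which lowering each residual forces a further displacement in the next coordinate. It accounts for the exponential scale in Theorem 2.

**Example 2.** Let $N\ge3$, $m=N-1$ and $\theta=(35/37)^{N-2}$. Define
$$U_k=(37/35)^{k-1}\theta,\qquad\sigma_1=\theta,\qquad\sigma_k=\tfrac{12}{35}U_{k-1}\quad(2\le k\le m).$$
Since $12^2+35^2=37^2$, we have $U_k^2=\sigma_1^2+\dots+\sigma_k^2$. Moreover, $U_m=1$ and $U_{k-1}^2\ge8\sigma_k^2$.

Put $a_1=1$, $a_k=1+\sigma_k$ for $2\le k\le m$, and $\eta_k=e_k/a_k$ for $1\le k\le m$. Let $M_1=0$. For $2\le k\le m$, let $M_k$ be the orthogonal projection onto the line spanned by
$$(\sigma_1,\dots,\sigma_{k-1},-2\sigma_k,0,\dots,0).$$
Finally, put $\eta_N=0$ and $M_N=I$. We claim that $V\ge1-\theta$.

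Suppose that $\rho_i(x)<1-\theta$ for all $i$, and put $u=x-a$. We show by induction that $u_k\le-\sigma_k$. For $k=1$, this follows from $\min(1+u_1,1)<1-\theta$. If it holds below $k$ but $u_k>-\sigma_k$, then $x_k>1$ and
$$(M_ku)_k\ge\frac{2\sigma_k(U_{k-1}^2-2\sigma_k^2)}{U_{k-1}^2+4\sigma_k^2}\ge\sigma_k .$$
Since $1/(1+\sigma_k)+\sigma_k\ge1$, this gives $\rho_k(x)\ge1$, which is impossible. The induction is complete. But now $\rho_N(x)=\|u\|\ge U_m=1$, a contradiction.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(i) The bounds (2) hold for all $N\ge2$. In particular, $c_2>0.84$, $c_3>0.90$ and $c_N=1-e^{-\Theta(N)}$.*

*(ii) If $N$ is part of the input, then Algorithm 1 attains every $c>1$, and no $c<1$ is attainable.*

*(iii) For each fixed $N\ge2$, no polynomial-time algorithm approximates $\inf_sr(s)$ within a constant factor, even for normalized instances.*

**Proof.** An algorithm attaining $c$ distinguishes the cases of Theorem 3: run it for its polynomial time bound and evaluate $r$ at the output. So Examples 1 and 2 give the lower bounds in (i) and (ii). Theorem 2 gives the upper bound in (i), since $\delta=\sqrt\kappa\,\sqrt{\delta R}$.

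Let $c>1$ and let $\kappa$ be small. Fix a rational value of $\varepsilon/R$ in $(\sqrt\kappa+2\kappa,\ c\sqrt\kappa\,]$ and an admissible rational $\alpha$. By Theorem 1, Algorithm 1 makes a bounded number of updates. Each is a projection onto a rational polyhedron, which can be computed exactly in polynomial time [6]. This proves (ii).

Finally, take $c=\frac12$ in Theorem 3. Then $\inf r\le\delta$ in case (a), and $\inf r\ge\delta/(2\sqrt\kappa)$ in case (b). Since $\kappa$ is arbitrarily small, (iii) follows. □

## 4. Conclusions

For LASSO problems with a $\delta$-approximate common solution within distance $R$, a parallel hybrid algorithm reaches every joint residual above $\sqrt{\delta R}+2\delta$. If $\mathrm P\ne\mathrm{NP}$, the order $\sqrt{\delta R}$ is optimal for small $\delta/R$ as soon as there are two problems. Under the same assumption, the leading constant $1$ can be improved for each fixed $N$, but only by an amount exponentially small in $N$.

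The exact value of $c_N$ for a given $N\ge2$ is not determined here. Our lower bounds concern the residual for worst-case matrices, and they do not exclude better results for the Gaussian matrices used in the experiments of [1].

## References

1. Suantai, S.; Kankam, K.; Cholamjiak, W.; Yajai, W. Parallel hybrid algorithms for a finite family of $G$-nonexpansive mappings and its application in a novel signal recovery. *Mathematics* **2022**, *10*, 2140.
2. Nakajo, K.; Takahashi, W. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **2003**, *279*, 372–379.
3. Anh, P.K.; Hieu, D.V. Parallel and sequential hybrid methods for a finite family of asymptotically quasi $\phi$-nonexpansive mappings. *J. Appl. Math. Comput.* **2015**, *48*, 241–263.
4. Censor, Y.; Nisenbaum, A.; Reich, S. Remotest operator control string-averaging methods in feasibility-seeking. arXiv:2611.30201, **2026**.
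5. Tibshirani, R.J. The lasso problem and uniqueness. *Electron. J. Stat.* **2013**, *7*, 1456–1490.
6. Kozlov, M.K.; Tarasov, S.P.; Khachiyan, L.G. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* **1980**, *20*, 223–228.
7. Park, J.; Ryu, E.K. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In *Proceedings of ICML*, 2023.
8. Censor, Y.; Zaknoon, M. Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. *Pure Appl. Funct. Anal.* **2018**, *3*, 565–586.
9. Zaslavski, A.J. *Approximate Solutions of Common Fixed-Point Problems*; Springer: Cham, 2016.
10. He, B. A new method for a class of linear variational inequalities. *Math. Program.* **1994**, *66*, 137–144.
11. Solodov, M.V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **1996**, *34*, 1814–1830.
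12. Feige, U.; Lovász, L. Two-prover one-round proof systems: Their power and their problems. In *Proceedings of STOC*, 1992; pp. 733–744.
13. Bellare, M.; Rogaway, P. The complexity of approximating a nonlinear program. *Math. Program.* **1995**, *69*, 429–441.
14. Dinur, I.; Safra, S. On the hardness of approximating minimum vertex cover. *Ann. Math.* **2005**, *162*, 439–485.
15. Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008; pp. 245–254.
16. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, 1988; Section 4.3.
17. Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM* **1998**, *45*, 501–555.
18. Raz, R. A parallel repetition theorem. *SIAM J. Comput.* **1998**, *27*, 763–803.
19. Feige, U. A threshold of $\ln n$ for approximating set cover. *J. ACM* **1998**, *45*, 634–652.
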